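# Convex hull results for constant capacity flow sets over polymatroids, and their limit at three residues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study flows with fixed costs and a common capacity $c$ when the feasible flow vectors form a generalized polymatroid. If this polyhedron is a weighted average of two $c$-integral generalized polymatroids, in a way compatible with the setups, we describe the convex hull in the original variables. The hypothesis holds for any two matroids. It also holds for any path of $c$-integral networks or base polyhedra, linked by stock variables whose bounds have at most one nonzero residue modulo $c$. For a submodular system whose right-hand sides are all congruent modulo $c$, the ordinary flow cover inequalities suffice. We then turn to two nonzero residues. We prove the conjecture of Wolsey and Yaman on lot-sizing with sales and constant stock bounds. In contrast, for every pair of distinct nonzero residues, a path with alternating bounds and with setups on inflows and outflows has facets whose flow coefficients have exponentially large ratios. For $c=3$ and stocks in $[-2,2]$, every nonnegative integer vector occurs, up to scaling, among the flow coefficients of a facet.

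**Keywords** Flow cover inequalities · Generalized polymatroids · Lot-sizing with sales · Convex hull · Extended formulation

**Mathematics Subject Classification** 90C11 · 90C57 · 90B30

## 1 Introduction

This paper asks why constant capacity flow sets have simple convex hulls, and where this simplicity ends.

The basic example is the single node flow set

$$\{(x,z):\ x(N^+)-x(N^-)\le b,\ \ 0\le x_j\le cz_j,\ \ z_j\in\{0,1\}\ \ j\in N^+\cup N^-\}.$$

We write $x(T)=\sum_{j\in T}x_j$, and for integer indices $[i,j]=\{i,\dots,j\}$. With $\lambda=c\lceil b/c\rceil-b$, the flow cover inequalities are

$$x(T)-(c-\lambda)z(T)\le \lambda\lfloor b/c\rfloor+\lambda z(V)+x(N^-\setminus V)\qquad T\subseteq N^+,\ V\subseteq N^-. \tag{1}$$

Wolsey and Yaman [16] replace the node by a path. Node $t$ has a set $E_t$ of inflow and outflow arcs, and the arcs in a set $S$ have setup variables. Their set $X$ is given by $s_0=0$ and

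$$s_t=s_{t-1}+x(E_t\cap N^+)-x(E_t\cap N^-),\qquad a_t\le s_t\le b_t\qquad t\in[1,n],$$

$$x\ge0,\qquad x_j\le cz_j,\quad z_j\in\{0,1\}\qquad j\in S.$$

The *residues* of an instance are the values modulo $c$ of its finite bounds, together with the residue $0$ of the initial stock.

The closest earlier work is the following.

1. For a single node, flow covers give the convex hull. This is due to Padberg et al. [13] without outflows, to Atamtürk [1] with unbounded integer setups, and to Wolsey and Yaman [16] with outflows and binary setups.
2. For paths, [16] obtains the convex hull by Fourier–Motzkin elimination in two cases with two residues. These are congruent upper bounds without lower bounds, and lot-sizing with sales, zero lower bounds and congruent upper bounds. Three residues are treated there for a single node and for all-or-nothing production. The paper ends with a conjecture involving three residues, and asks what happens when flow covers are not enough.
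3. For more general networks, valid inequalities include the submodular inequalities of Wolsey [15] and the three-partition and path inequalities of Atamtürk et al. [2, 3]. Inequalities combining several residues appear in Pochet and Wolsey [14] and Günlük and Pochet [10].

From now on we scale so that $c=1$. We replace the path by a polyhedron $P\subseteq\mathbb R^N$ of signed flows $\xi$, where $\xi_j=x_j$ for an inflow and $\xi_j=-x_j$ for an outflow. Let $S\subseteq N$ be partitioned into $S^+$ and $S^-$, with $\varepsilon_j=1$ on $S^+$ and $\varepsilon_j=-1$ on $S^-$. Given bounds $\bar z_j\in\mathbb Z_+\cup\{\infty\}$, define

$$K(z)=\{\xi\in\mathbb R^N:\ 0\le\varepsilon_j\xi_j\le z_j\ \ j\in S\},$$

$$X(P)=\{(\xi,z):\ \xi\in P\cap K(z),\ \ 0\le z\le\bar z,\ \ z\in\mathbb Z^S\}.$$

Our results are:

1. a description of $\operatorname{conv}(X(P))$ whenever $P$ splits, in the sense of Sect. 2, into two integral generalized polymatroids (Theorem 1);
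2. a proof that flow covers give the convex hull for every submodular system with congruent right-hand sides (Theorem 2), the case of a chain being Theorem 1 of [16];
3. a proof of the conjecture in [16] (Theorem 3);
4. for any three residues, instances of $X$ with facets whose flow coefficients have exponential ratios, and for the residues $0,\frac13,\frac23$, facets with prescribed flow coefficients (Theorem 4).

The first two results rest on the polymatroid intersection theorem. Matroid intersection is also used to couple two bases by Lendl et al. [12] and Iwamasa and Takazawa [11], in a different problem. The decomposition by fractional parts in Sect. 2 follows an idea used by Conforti et al. [5]. The last result is in the spirit of universality theorems such as that of Billera and Sarangarajan [4].

## 2 Splitting the flow polyhedron

Let $f:2^N\to\mathbb R\cup\{\infty\}$ be submodular with $f(\emptyset)=0$ and $f(N)$ finite. Its *base polyhedron* is

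$$B(f)=\{\xi:\ \xi(A)\le f(A)\ \ A\subseteq N,\ \ \xi(N)=f(N)\}.$$

A *generalized polymatroid* (g-polymatroid) is a coordinate projection of a base polyhedron. It becomes a base polyhedron when the coordinate $-\xi(N)$ is appended. We use the following standard facts [6–9].

- **(F1)** Integral g-polymatroids are closed under direct products, negation, Minkowski sums, coordinate projections and nonempty intersections with integral boxes. They include the nonempty polyhedra defined by integer lower and upper bounds on $\xi(A)$ for $A$ in a laminar family. They also include $\{\xi:\xi(A)\le f(A)\ \ A\subseteq N\}$ for submodular $f:2^N\to\mathbb Z\cup\{\infty\}$ with $f(\emptyset)=0$. A g-polymatroid on which $\xi(N)$ is constant is a base polyhedron.
- **(F2)** The intersection of two integral g-polymatroids is an integral polyhedron.
- **(F3)** For $\lambda_0,\lambda_1>0$, $\ \lambda_0B(f_0)+\lambda_1B(f_1)=B(\lambda_0f_0+\lambda_1f_1)$.
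- **(F4)** For $l\le u$, possibly with infinite entries, let
$$g(A)=\min_{C\subseteq N}\{f(C)+u(A\setminus C)-l(C\setminus A)\}.$$
The set $\{\xi\in B(f):l\le\xi\le u\}$ is nonempty if and only if $g(\emptyset)=0$ and $g(N)=f(N)$. In that case $g$ is submodular and the set equals $B(g)$.

Fix $0<\beta<1$ and put $\lambda_0=1-\beta$, $\lambda_1=\beta$. We say that $P$ *splits* into the nonempty integral g-polymatroids $P_0,P_1$ if $P=\lambda_0P_0+\lambda_1P_1$ and

$$P\cap K(z)=\lambda_0\big(P_0\cap K(z)\big)+\lambda_1\big(P_1\cap K(z)\big)\qquad\text{for all integer } 0\le z\le\bar z. \tag{2}$$

One source of such polyhedra is a *path of base polyhedra*. Let $B_1,\dots,B_n$ be arbitrary integral base polyhedra, where $B_t$ has the coordinates in $E_t$ and two more. Let $P$ be the set of vectors $(s_0,\xi_{E_1},\dots,\xi_{E_n},-s_n)$ for which there are $s_1,\dots,s_{n-1}$ with

$$(s_{t-1},\xi_{E_t},-s_t)\in B_t\quad t\in[1,n],\qquad a_t\le s_t\le b_t\quad t\in[0,n]. \tag{3}$$

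Setups are allowed on $E_1\cup\dots\cup E_n$.

The set $X$ arises when $a_0=b_0=0$ and each $B_t$ consists of one balance equation and sign constraints. More generally, $B_t$ can describe the flows on the external arcs of any network with integer capacities and demands. The case $n=1$ includes every integral polymatroid with a fractional bound on the total flow.

**Proposition 1** *The polyhedron $P$ splits into $P_0,P_1$ in each of the following cases.*

*(i) $\bar z=\mathbf 1$, $P_0$ and $P_1$ are any integral g-polymatroids contained in $K(\mathbf 1)$, for example two matroid polytopes with $S^+=N$, and $P=\lambda_0P_0+\lambda_1P_1$.*

*(ii) $P\ne\emptyset$ is given by (3), every finite $a_t$ and $b_t$ has fractional part $0$ or $\beta$, and $P_0$ and $P_1$ are obtained by rounding all these bounds down and up, respectively.*

*Proof* (i) For binary $z$, the box $K(z)$ is a face of $K(\mathbf 1)$. This gives (2).

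(ii) We prove (2) with $K(z)$ replaced by any integral box $K$ on the coordinates in $E_1\cup\dots\cup E_n$, including the whole space. The inclusion $\supseteq$ follows from convexity.

For the converse, take a point of $P\cap K$ with stocks $s$, and fix $t$. Restrict each of the two stock coordinates of $B_t\cap K$, and their sum, to lie between the floor and the ceiling of its current value. These constraints are laminar, so the resulting polyhedron is integral by (F1) and (F2). Hence $(s_{t-1},\xi_{E_t},-s_t)$ is a convex combination of its integer points.

The stock pairs of these integer points belong to

$$\{(\lfloor s_{t-1}+\theta\rfloor,\lfloor s_t+\theta\rfloor):\ 0\le\theta<1\},$$

an affinely independent set of at most three points. Since $\int_0^1\lfloor r+\theta\rfloor\,d\theta=r$, the total weight of each pair equals the measure of the set of $\theta$ that produce it. Averaging the integer points with a given pair, we obtain vectors $\xi_{E_t}(\theta)$ with

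$$(\lfloor s_{t-1}+\theta\rfloor,\ \xi_{E_t}(\theta),\ -\lfloor s_t+\theta\rfloor)\in B_t\cap K,\qquad \int_0^1\xi_{E_t}(\theta)\,d\theta=\xi_{E_t}.$$

For each $\theta$ these vectors fit together along the path. They satisfy the rounded-down bounds if $\theta<1-\beta$, and the rounded-up bounds otherwise. Averaging over the two ranges of $\theta$ proves the inclusion. In particular, $P_0$ and $P_1$ are nonempty.

It remains to see that (3) with integer bounds defines an integral base polyhedron. Start with $B_1\times\dots\times B_n$. For $t\in[1,n-1]$, add the segment $\{(r,-r):a_t\le r\le b_t\}$ in the last coordinate of $B_t$ and the first coordinate of $B_{t+1}$. Fix these two coordinates to zero and delete them. Finally impose the bounds on $s_0$ and $s_n$. The claim follows from (F1). ∎

## 3 Convex hull results for polyhedra that split

### 3.1 An extended formulation

We use one flow vector in each of $P_0$ and $P_1$, with common setup variables:

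$$Q=\{(\xi^0,\xi^1,z):\ \xi^0\in P_0\cap K(z),\ \ \xi^1\in P_1\cap K(z),\ \ 0\le z\le\bar z\}.$$

Let $\pi(\xi^0,\xi^1,z)=(\lambda_0\xi^0+\lambda_1\xi^1,z)$.

**Proposition 2** *For any integral g-polymatroids $P_0,P_1$, the polyhedron $Q$ is integral. If $\lambda_0P_0+\lambda_1P_1\subseteq P$, then $\pi(Q)\subseteq\operatorname{conv}(X(P))$. If $P$ splits into $P_0,P_1$, equality holds.*

*Proof* We may assume that $Q\neq\emptyset$. Introduce $\eta^i_j=\varepsilon_jz_j-\xi^i_j$ for $i=0,1$ and $j\in S$, and eliminate $z$. This substitution preserves integer points in both directions. The constraints become

$$\xi^i\in P_i,\qquad \varepsilon_j\xi^i_j\ge0,\qquad \varepsilon_j\eta^i_j\ge0\qquad i=0,1,\ j\in S, \tag{4}$$

$$\xi^0_j+\eta^0_j-\xi^1_j-\eta^1_j=0,\qquad \varepsilon_j(\xi^0_j+\eta^0_j)\le\bar z_j\qquad j\in S. \tag{5}$$

Use the coordinates $(\xi^0,\eta^0,-\xi^1,-\eta^1)$. Then (4) is a direct product of integral g-polymatroids, and (5) bounds coordinate sums over a laminar family. By (F1) and (F2), $Q$ is integral.

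If $\lambda_0P_0+\lambda_1P_1\subseteq P$, then $\pi$ maps the integer points of $Q$ into $X(P)$. If (2) holds, every point of $X(P)$ lies in $\pi(Q)$. ∎

### 3.2 Projection

After appending a coordinate without a setup, we may assume that $P_0$ and $P_1$ are base polyhedra.

**Theorem 1** *Suppose that $P$ splits into $B(f_0)$ and $B(f_1)$. Then $\operatorname{conv}(X(P))$ is described by $0\le z\le\bar z$, the equation $\xi(N)=\lambda_0f_0(N)+\lambda_1f_1(N)$, and the inequalities*

$$\xi(A)\le\sum_{i=0,1}\lambda_i\Big[f_i(C_i)+z\big(S^+\cap(A\setminus C_i)\big)+z\big(S^-\cap(C_i\setminus A)\big)\Big] \tag{6}$$

*for all $A,C_0,C_1\subseteq N$ such that $C_0$ and $C_1$ agree with $A$ outside $S$.*

*Proof* Fix a real vector $z$ with $0\le z\le\bar z$. Let $g_i$ be the function in (F4) for $f_i$ and the box $K(z)$. The inequalities (6) say exactly that

$$\xi(A)\le\lambda_0g_0(A)+\lambda_1g_1(A)\qquad A\subseteq N.$$

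We always have $g_i(\emptyset)\le0$ and $g_i(N)\le f_i(N)$. If $B(f_i)\cap K(z)$ is empty for some $i$, one of these inequalities is strict. The case $A=\emptyset$ or $A=N$ then shows that the system has no solution with this $z$, and neither has $Q$.

Otherwise, by (F3) and (F4), the solutions $\xi$ form the set

$$B(\lambda_0g_0+\lambda_1g_1)=\lambda_0\big(B(f_0)\cap K(z)\big)+\lambda_1\big(B(f_1)\cap K(z)\big).$$

Thus the system describes $\pi(Q)$, and Proposition 2 applies. ∎

For a single node, the choice $A=T\cup(N^-\setminus V)$, $C_0=N^+\cup N^-$ and $C_1=\emptyset$ gives (1).

**Observation 1** *For fixed $(\xi,z)$ with $z\ge0$, the slack of (6) is a submodular function of the triple $(A,C_0,C_1)$, because its $z$-terms form a directed cut function. The admissible triples form a lattice. Separation is therefore one submodular function minimization on $3|N|$ elements.*

### 3.3 When flow covers suffice

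Let $S=N=N^+\cup N^-$, with $S^\pm=N^\pm$, and consider

$$x(A\cap N^+)-x(A\cap N^-)\le f(A)\qquad \emptyset\ne A\subseteq N, \tag{7}$$

$$0\le x\le z\le\bar z. \tag{8}$$

**Theorem 2** *Let $f:2^N\to\mathbb R\cup\{\infty\}$ be submodular with $f(\emptyset)=0$. Suppose that all its finite values on nonempty sets have the same fractional part $\beta>0$. Then the convex hull of the solutions of (7)–(8) with $z$ integer is obtained by adding the flow cover inequalities (1) of each finite row of (7).*

*Proof* The flow covers are valid for integer $z$, see [1]. For the converse, let $f_0=\lfloor f\rfloor$ and $f_1=\lceil f\rceil$.

Both functions are submodular. For intersecting sets, the fractional parts cancel. For disjoint nonempty $A,C$ with finite values, we have $f_0(A)+f_0(C)+\beta\ge f_0(A\cup C)$. By integrality $\beta$ can be dropped, and the inequality for $f_1$ follows.

Let $P$, $P_0$ and $P_1$ be defined by the upper bounds $f$, $f_0$ and $f_1$ on $\xi(A)$. Then $\lambda_0P_0+\lambda_1P_1\subseteq P$. Take $(x,z)$ satisfying (7), (8) and the flow covers, and let $\xi$ be its signed flow. By Proposition 2, it suffices to show that $(\xi,z)\in\pi(Q)$.

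Write $K(z)=\{\xi':l\le\xi'\le u\}$ and put

$$\eta_j=\max\{l_j,\ (\xi_j-\beta u_j)/\lambda_0\}\le\xi_j.$$

Then $\lambda_0\eta_j=(x_j-\beta z_j)^+$ for $j\in N^+$, and $\lambda_0\eta_j=-\min\{x_j,\lambda_0z_j\}$ for $j\in N^-$. So the flow covers say that $\eta\in P_0$.

Choose a maximal $\xi^0\in P_0$ with $\eta\le\xi^0\le\xi$, and let $d=\xi-\xi^0$. Every $j$ with $d_j>0$ lies in a set that is tight for $\xi^0$. By submodularity, the union $A$ of the tight sets is tight. Hence

$$d(N)=d(A)=\xi(A)-f_0(A)\le\beta.$$

It follows that $\xi^1=\xi^0+d/\beta$ lies in $P_1$, and $\xi=\lambda_0\xi^0+\lambda_1\xi^1$. Finally $l\le\xi^0\le\xi^1\le u$, where the last inequality follows from $\lambda_0\xi^0\ge\xi-\beta u$. Thus $(\xi^0,\xi^1,z)\in Q$. ∎

## 4 Convex hull results for lot-sizing with sales and constant stock bounds

Let $a\le0\le b$. The set $Y$ consists of the solutions with $z\in\{0,1\}^n$ of

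$$s_0=0,\quad s_t=s_{t-1}+x_t-y_t,\quad a\le s_t\le b,\quad 0\le x_t\le z_t\le1,\quad y_t\ge0\qquad t\in[1,n]. \tag{9}$$

In general there are three residues, so Proposition 1 does not apply. In this section we write

$$b=k+\beta,\qquad b-a=m+\rho,\qquad k,m\in\mathbb Z,\quad 0\le\beta,\rho<1.$$

### 4.1 A network formulation

Let $\Gamma=\{\beta,\rho,1\}\setminus\{0\}$, and let $\chi_I$ be the indicator function of an interval $I$. We represent the free space $b-s_t$ as the integral of a step function on $(0,1]$,

$$\varphi_t=\sum_{\gamma\in\Gamma}\mu_t^\gamma\,\chi_{(0,\gamma]},\qquad\text{starting from}\quad \varphi_0=k+\chi_{(0,\beta]}.$$

Thus $\mu_t^1=\varphi_t(1)$, and for $\gamma<1$ the value $\mu^\gamma_t$ is the downward jump of $\varphi_t$ at $\gamma$.

Production lowers the function by $v_t^\gamma$ on $(0,\gamma]$. Sales raise it by $e_t^{\delta\gamma}$ on $(\delta,\gamma]$, for $\delta<\gamma$ in $\Gamma\cup\{0\}$. For $t\in[1,n]$ we impose

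$$\mu_t^\gamma=\mu_{t-1}^\gamma-v_t^\gamma+\sum_{\delta<\gamma}e_t^{\delta\gamma}-\sum_{\delta>\gamma}e_t^{\gamma\delta}\qquad\gamma\in\Gamma, \tag{10}$$

$$\sum_{\gamma\in\Gamma}v_t^\gamma\le z_t\le1,\qquad \mu_t^1\le m,\qquad \mu_t^\gamma\le1\ \ (\gamma<1),\qquad \mu,v,e\ge0. \tag{11}$$

The original variables are recovered from

$$s_t=b-\sum_\gamma\gamma\mu_t^\gamma,\qquad x_t=\sum_\gamma\gamma v_t^\gamma,\qquad y_t=\sum_{\delta<\gamma}(\gamma-\delta)e_t^{\delta\gamma}. \tag{12}$$

**Proposition 3** *Suppose that a solution of (10)–(11) has the following property:*

$$\text{if }\beta\notin\{0,\rho\}\text{ and }\mu_t^\beta>0,\text{ then }e_u^{\delta\gamma}=0\text{ for all }u\le t\text{ and }\delta<\beta. \tag{13}$$

*Then the point $(x,s,y,z)$ given by (12) lies in $\operatorname{conv}(Y)$.*

*Proof* Write (10) as inflow minus outflow equal to zero, and the setup row as $\sum_\gamma v_t^\gamma-z_t\le0$. Each variable then has at most one coefficient $+1$ and at most one coefficient $-1$. The other constraints are bounds, and all data are integer. The solution is therefore a convex combination of integer solutions. A variable that is zero in the combination is zero in each of them, so they satisfy (13) too.

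For such an integer solution, every constraint of (9) except $s_t\ge a$ is immediate. If $\beta\in\{0,\rho\}$ or $\mu_t^\beta=0$, then $b-s_t\le m+\rho$ by (11).

Otherwise $\mu_t^\beta=1$. By (13), nothing has been added on $(0,\beta]$ up to period $t$. Hence $\varphi_t\le k+1$ on $(0,\beta]$, and so $\varphi_t\le k$ on $(\beta,1]$. This gives $b-s_t\le k+\beta$, that is, $s_t\ge0\ge a$. ∎

### 4.2 Projection

**Theorem 3** *For $a\le0\le b$, $\operatorname{conv}(Y)$ is described by (9) together with*

$$s_t\le(1-\beta)k+\sum_{u=1}^t\min\{x_u,\beta z_u\}\qquad t\in[1,n], \tag{14}$$

$$s_t-s_j\le(1-\rho)m+\sum_{u=j+1}^t\min\{x_u,\rho z_u\}\qquad 1\le j<t\le n. \tag{15}$$

*Here (14) is omitted if $\beta=0$, and (15) is omitted if $\rho=0$.*

Choosing one term in each minimum gives the linear inequalities conjectured in [16, Sect. 6]. In the omitted cases, those inequalities follow from (9).

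*Proof* For validity of (15), let $T\subseteq[j+1,t]$ and $q=z([j+1,t]\setminus T)$. As $q$ is an integer,

$$s_t-s_j-x(T)\le\min\{m+\rho,\ q\}\le(1-\rho)m+\rho q.$$

The same argument gives (14).

Now let $(x,s,y,z)$ satisfy (9), (14) and (15). We construct a solution as in Proposition 3.

*Construction.* Let $\kappa=m+\chi_{(0,\rho]}$, so that $\varphi_0\le\kappa$ and $\int\kappa=b-a$. Define

$$\varphi'_t=\varphi_{t-1}-\min\{z_t,(\varphi_{t-1}-H_t)^+\},\qquad \varphi_t=\max\{\varphi'_t,\min\{L_t,\kappa\}\},$$

where the numbers $H_t$ and $L_t$ are chosen so that the first step removes area $x_t$ and the second adds area $y_t$. By continuity this is possible, since $0\le x_t\le z_t$ and $b-s_t\le b-a$. All these functions are nonincreasing step functions, bounded above by $\kappa$, with jumps only in $\Gamma$. Also $\int\varphi_t=b-s_t$.

The function $\varphi_{t-1}-\varphi_t'$ is nonincreasing with values between $0$ and $z_t$. It therefore equals $\sum_\gamma v_t^\gamma\chi_{(0,\gamma]}$ with $v_t\ge0$ and $\sum_\gamma v_t^\gamma\le z_t$.

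The function $\varphi_t-\varphi_t'$ is the integral, over $L\le L_t$, of the indicator of $\{\varphi_t'<L<\kappa\}$. Each such set is empty or an interval $(\delta,\gamma]$ with ends in $\Gamma\cup\{0\}$. This defines $e_t\ge0$, and (10) and (12) hold.

*Persistence of jumps.* Let $\gamma\in\Gamma$ with $\gamma<1$. Call period $u$ *special for $\gamma$* if $\min\{L_u,\kappa\}$ jumps at $\gamma$. This means that $\gamma=\rho$ and $L_u>m$. In that case $\varphi_u=m$ on $(\rho,1]$ and $\mu_u^\rho\le1$.

In any other period the jump at $\gamma$ does not grow, since each step applies the same nondecreasing 1-Lipschitz map on both sides of $\gamma$. Hence $\mu_t^\gamma\le1$ for all $t$.

*Claim.* If $u$ is not special for $\gamma$ and $\mu_u^\gamma>0$, then in period $u$ nothing is added on $(0,\gamma]$, and an area of at least $\min\{x_u,\gamma z_u\}$ is removed from it.

Indeed, the jump gives $\varphi_u(\gamma)>\min\{L_u,\kappa(\gamma)\}$. Since $\varphi_u\le\kappa$, we get $\varphi_u>L_u$ on $(0,\gamma]$, so nothing is added there.

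If nothing is removed to the right of $\gamma$, the whole area $x_u$ is removed from $(0,\gamma]$. Otherwise $\varphi'_u\ge H_u$ somewhere to the right of $\gamma$. As $\varphi_u'$ jumps at $\gamma$, we have $\varphi_u'>H_u$ on $(0,\gamma]$. The function is then lowered by the full amount $z_u$ on this interval, and the claim follows.

If $\beta\notin\{0,\rho\}$, no period is special for $\beta$. So $\mu_t^\beta>0$ implies $\mu_u^\beta>0$ for all $u\le t$, and the claim gives (13).

*Nonnegativity.* It remains to prove $\mu_t^1\ge0$. If $\varphi_t$ is constant, then $\mu_t^1=b-s_t\ge0$. Otherwise let $\gamma<1$ be the position of its rightmost jump. Let $j\le t$ be the last period that is special for $\gamma$, with $j=0$ if there is none. The jump at $\gamma$ is present in $\varphi_j,\dots,\varphi_t$.

If $j=0$, then $\gamma=\beta$ and $\mu_j^1=k$. If $j\ge1$, then $\gamma=\rho$ and $\mu_j^1=m$. In both cases $\varphi_j$ and $\varphi_t$ are constant on $(\gamma,1]$. By the claim,

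$$(1-\gamma)(\mu_t^1-\mu_j^1)=s_j-s_t+\int_0^\gamma(\varphi_j-\varphi_t)\ \ge\ s_j-s_t+\sum_{u=j+1}^t\min\{x_u,\gamma z_u\}.$$

The right-hand side is at least $-(1-\gamma)\mu_j^1$, by (14) or (15), or trivially if $j=t$. Hence $\mu_t^1\ge0$, and Proposition 3 completes the proof. ∎

## 5 Facets for paths with three residues

We now show that three residues do not in general allow such a description. Fix $0<\alpha<\beta<1$ and an even $n$. Let $\varepsilon_t=1$ for odd $t$ and $\varepsilon_t=-1$ for even $t$, and put $s_t=\sum_{u\le t}\varepsilon_ux_u$. Let $W_n$ be the set of $(x,z)$ with $0\le x\le z$, $z\in\{0,1\}^n$ and

$$\beta-1\le s_t\le\beta\quad(t\text{ odd}),\qquad \alpha-1\le s_t\le\alpha\quad(t\text{ even}).$$

This is an instance of $X$ with one arc per node and residues $0,\alpha,\beta$. Its convex hull is full-dimensional, since all the stock bounds are strict at $x=0$.

**Theorem 4**

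*(i) For any $0<\alpha<\beta<1$, $\operatorname{conv}(W_n)$ has a facet in which two nonzero flow coefficients have ratio $2^{\Omega(n)}$. The implied constant depends on $\alpha$ and $\beta$.*

*(ii) Let $\alpha=\frac13$ and $\beta=\frac23$. For any integers $0\le M_1,\dots,M_k<2^L$ and $n=k(2L+2)+2$, $\operatorname{conv}(W_n)$ has a facet-defining inequality in which $k+1$ of the flow coefficients are $2^{L+1},M_1,\dots,M_k$.*

### 5.1 A family of valid inequalities

For fixed $z$, the stocks are subject only to their bounds and to difference constraints with integer right-hand sides. At an extreme point, every $s_t$ therefore takes one of the five *levels*

$$\alpha-1<\beta-1<0<\alpha<\beta.$$

Number the gaps between these levels $1,2,3,4$. Their lengths are

$$w_1=w_4=\beta-\alpha,\qquad w_2=1-\beta,\qquad w_3=\alpha.$$

Any three consecutive gaps have total length $1$. So in each period the stock crosses a set $I$ of at most three consecutive gaps, upwards in odd periods and downwards in even periods.

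We maintain two parameters $\sigma,\tau\in[0,1]$, initially zero. Each odd period chooses a number $p_t$ and updates $\tau$. Each even period chooses $p_t$ and updates $\sigma$. After the update, let $V_t$ be the continuous piecewise linear function with $V_t(0)=0$ and slopes $\sigma,0,1,\tau$ on the four gaps. The bounds on $s_{t-1}$ ensure that the update does not change the value at $s_{t-1}$. Put

$$d=\varepsilon_t\big(w_1(\sigma-p_t),\ -w_2p_t,\ w_3(1-p_t),\ w_4(\tau-p_t)\big),\qquad q_t=\max_I d(I),$$

where $I$ ranges over the sets above, including $\emptyset$. Then at every extreme point,

$$V_t(s_t)-V_{t-1}(s_{t-1})=d(I)+\varepsilon_tp_tx_t\le q_tz_t+\varepsilon_tp_tx_t. \tag{16}$$

We use the following types of period.

| Type | $p=p_t$ | Update | Some maximizing sets $I$ |
|---|---|---|---|
| odd start | $1$ | $\tau=1$ | $\emptyset$; $3$; $34$ |
| odd copy | $0$ | $\tau=\sigma$ | $123$; $234$; $34$ |
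| odd shrink | $\min\{\frac{w_1\sigma}{w_1+w_2},\frac{w_3}{w_2+w_3}\}$ | $\tau=\sigma-\frac{w_2}{w_1}p$ | $123$; $1$ or $3$; $34$ |
| even start | $0$ | $\sigma=0$ | $\emptyset$; $2$; $12$ |
| even copy | $1$ | $\sigma=\tau$ | $234$; $123$; $12$ |
| even shrink | $1-\min\{\frac{w_1(1-\tau)}{w_1+w_3},\frac{w_2}{w_2+w_3}\}$ | $\sigma=\tau+\frac{w_3}{w_1}(1-p)$ | $234$; $4$ or $2$; $12$ |
| end (even) | $1$ | $\sigma=0$ | $123$; $12$ |

The last column is checked as follows.

- For an odd start, $d=(w_1(\sigma-1),-w_2,0,0)$.
- For an odd copy, $d=(w_1\sigma,0,w_3,w_1\sigma)$.
- For an odd shrink, $d_2\le0$ and $d_4=d_1+d_2$. The sums $d_1+d_2$ and $d_2+d_3$ are nonnegative, and one of them is zero. In particular $p\le\tau\le\sigma$.
- The even start, copy and shrink follow by reversing the order of the gaps and replacing $p$ and every slope by one minus itself.
- For the end, $d=(w_1,w_2,0,w_1(1-\tau))$.

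In every case $\sigma$ and $\tau$ stay in $[0,1]$.

Call a sequence of types *admissible* if periods $1$ and $2$ are starts, period $n$ is the only end, and every copy is followed by a copy or a shrink. The end makes $V_n\ge0$. Summing (16) therefore shows that

$$\sum_{t=1}^n(q_tz_t+\varepsilon_tp_tx_t)\ge0 \tag{17}$$

is valid for $W_n$.

### 5.2 The inequalities define facets

**Proposition 4** *For every admissible sequence, (17) defines a facet of $\operatorname{conv}(W_n)$.*

*Proof* Call a step *tight* if it is idle with $z_t=0$, or if it crosses a maximizing set with $z_t=1$. A solution made of tight steps satisfies (17) with equality if it ends at $\alpha-1$, $\beta-1$ or $0$.

The *outer level* of period $t$ is $\beta$ for odd $t$ and $\alpha-1$ for even $t$. Call the following pairs (period, level) *live*:

- $(t,0)$ for all $t$, $(t,\beta-1)$ for $t\ge2$, and $(t,\alpha)$ for $1\le t<n$;
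- the outer level of $t$, if $t=n$ or if period $t+1$ is a copy or a shrink.

Every live pair can be reached by tight steps. Levels $\alpha$ and $\beta-1$ are reached in periods $1$ and $2$, and the outer level is reached from $0$ through $34$ or $12$.

Every live pair can also be continued by tight steps to a solution on the face. From $0$ or $\beta-1$, stay idle. From $\alpha$, stay idle and use $123$ in period $n$. From an outer level with $t<n$, first use $123$ or $234$ in period $t+1$.

Now take an equation that holds on the face. As the origin is on the face, the equation has the form $\sum_t(q_t'z_t+p_t'x_t)=0$. All tight partial solutions that end at the same live pair have a common continuation. They therefore give the same partial sum of the left-hand side, which we call the *value* of the pair.

The value is zero at levels $0$ and $\beta-1$ and at $(n,\alpha-1)$. At level $\alpha$ it does not depend on $t$. The corresponding partial sum of (17) is $\alpha>0$. After subtracting a multiple of (17), we may thus assume that the value at level $\alpha$ is zero as well.

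We show by induction on $t$ that $\psi_t(\ell)=q_t'+p_t'\ell$ vanishes identically, and that all live pairs of period $t$ have value zero.

If $t$ is a start, a shrink or the end, the first two sets listed in the table join live pairs of value zero. They have different lengths, so $\psi_t=0$.

If $t$ is a copy, the first listed set gives $\psi_t(1)=0$. The other two lead from live pairs of value zero to the outer level of $t$, which is live by admissibility. So $\psi_t$ takes equal values at two different lengths, and again $\psi_t=0$.

In both cases the outer level, if live, has value zero, since it is reached from $0$. The equation is therefore a multiple of (17). ∎

*Proof of Theorem 4* (i) Let $n\ge6$. Make periods $1,2,3$ starts, the even periods $4,\dots,n-2$ copies, the odd periods $5,\dots,n-1$ shrinks, and period $n$ the end.

After period $4$ we have $\sigma=1$. Each subsequent shrink and copy either multiplies $\sigma$ by $r=w_1/(w_1+w_2)<1$, or decreases it by the constant $w_2w_3/(w_1(w_2+w_3))$. The parameter stays positive, so the second case occurs a bounded number of times. Hence $0<p_{n-1}=O(r^{n/2})$, while $p_1=1$.

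(ii) Now all gaps are equal. An odd shrink has $p=\tau=\sigma/2$, and an even shrink sets $\sigma=(1+\tau)/2$. An odd and an even period thus act as follows:

$$(\text{shrink},\text{copy}):\ \sigma\mapsto\frac\sigma2,\qquad\qquad(\text{copy},\text{shrink}):\ \sigma\mapsto\frac{1+\sigma}2.$$

After the start in period $1$, use one block of $2L+2$ periods for each $M_i$. The block begins with an even start, which sets $\sigma=0$. It then reads the $L$ binary digits of $M_i$, least significant first, using the first pair for a digit $0$ and the second for a digit $1$. At this point $\sigma=M_i/2^L$. The block closes with an odd shrink, whose flow coefficient is $M_i/2^{L+1}$.

Finish with the end period. The sequence is admissible, and multiplying (17) by $2^{L+1}$ gives the result. ∎

For example, rescale case (ii) to $c=3$, so that the stock bounds alternate between $-1\le s_t\le2$ and $-2\le s_t\le1$. The choice $k=L=M_1=1$ gives the facet

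$$4x_1-2x_4+x_5-4x_6+4z_3+2z_4+3z_5+8z_6\ge0.$$

**Corollary 1** *Let $R\subseteq[0,1)$ contain $0$, and consider all instances of $X$ with residues in $R$. If $|R|\le2$, their convex hulls are described in the $(x,z)$ space by inequalities with flow coefficients $0,\pm1$. If $|R|\ge3$, no finite set of flow coefficients suffices, however the inequalities are scaled.*

*Proof* For $|R|\le2$, apply Proposition 1(ii) and Theorem 1. Substituting for $s_0$ and $s_n$ in (6) leaves flow coefficients $0,\pm1$. For $|R|\ge3$, apply Theorem 4(i), noting that the facets of a full-dimensional polytope have unique inequalities up to scaling. ∎

## 6 Final remarks

The restriction to two polyhedra in Theorem 1 is also a complexity barrier. Let $P$ be the average of three partition matroid polytopes, with binary setups on all elements. Then the face $\xi=z$ of $\operatorname{conv}(X(P))$ is the convex hull of their common independent sets. Optimizing over it includes three-dimensional matching, which is NP-hard.

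For paths, the rounding in Proposition 1(ii) works with any number of residues. It gives valid inequalities of the form (6), with one term for each residue. Theorem 4 shows that these do not always give the convex hull once there are three residues.

One case raised in [16] remains open. Theorem 3 has constant bounds and no setups on the sales, whereas Theorem 4 has setups in both directions and alternating bounds. For constant bounds and setups in both directions, the example in [16] shows that flow covers do not suffice. We do not know whether, for fixed $a$, $b$ and $c$, finitely many flow coefficients suffice for all $n$.
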